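# K-means-based Consensus Clustering: A Short Proof by Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consensus clustering combines several partitionings of a data set by maximizing a weighted sum of utilities. Wu, Liu, Xiong, Cao and Chen characterized the utility functions for which this task is a K-means problem: they are averages, over the clusters, of a continuously differentiable convex function. Their proof of necessity differentiates a functional equation that is known at only finitely many points. In this paper, we give a short and complete proof that avoids this equation. Specifically, one swap of two partitionings shows that the utility respects averages of centroid distributions, and a finite linear system then yields the convex function. As in their framework, utilities are defined on normalized contingency matrices, and we assume no continuity. We also show that the theorem is false for arbitrary functions of label vectors, and that a distance serving data sets of all sizes must have the blockwise form they describe.

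**Index Terms**—Consensus Clustering, K-means, Utility Function, Bregman Divergence

## 1 Introduction

Given several basic partitionings of the same objects, consensus clustering seeks a partitioning with the largest total utility against them [2]. For some utility functions, this problem is equivalent to K-means clustering on a binary encoding of the labels. The resulting method is called *K-means-based Consensus Clustering* (KCC), and the main theorem of Wu et al. [1, Theorem 1] determines the utility functions to which it applies.

The sufficiency half of that theorem is a substitution. Necessity is harder, because it must turn an agreement of *rankings* into an equality of *values*. The proof in [1] introduces $r+1$ unknown increasing functions, relates them by a functional equation, differentiates it, separates variables, and integrates again. These functions are constructed only on finite sets, so the differentiation (from Eq. (24) to Eq. (25) there) is not justified.

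Our contributions are threefold. First, we replace that derivation by a comparison of three partitionings, and obtain both directions of the theorem, including the continuous differentiability of the convex functions. The distance may change from one instance to another, as the definition in [1] permits. Second, we prove that the blockwise form of the distance is forced whenever one distance serves all data sets with given weights and cluster proportions. Third, we clarify the scope of the theorem. Section 4.1 of [1] defines utilities on the normalized contingency matrix, but the theorem does not repeat this convention. We use it explicitly, and show by example that the statement fails without it.

**Overview.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 contains the entire proof of the theorem. Section 5 gives the two complementary results, and Section 6 concludes.

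## 2 Related Work

The relevant studies fall into two groups: those on KCC, and those on the numerical representation of rankings.

In the first group, Mirkin [3] and Topchy et al. [4] connected the Category Utility Function to K-means with the squared Euclidean distance. The general characterization is due to Wu et al. [5], [1], and is surveyed in [6]. We know of no proof that follows a different route. Our Lemma 1 and our proof of sufficiency are the arguments of [1], which rest on the identity behind Bregman clustering [7].

The second group supplies ideas for necessity. What we call a profile is the distribution of posteriors of an experiment in the sense of Blackwell [8], and Azrieli and Lehrer [9] give a related characterization of the value of information. That mixing preserves ties is the independence axiom of Herstein and Milnor [10]. Two swapped allocations and their even mixture form Diamond's example [11] concerning Harsanyi's aggregation theorem. Testing representability by integer combinations follows Scott [12]. The interpolation criterion in Lemma 3 is a form of a result of Azagra and Mudarra [13, Corollary 1.11], and the elimination method is that of Fourier and Motzkin [14]. Section 5.1 uses dilution by an uninformative experiment, as in [15]. We prove everything that we need from these works.

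## 3 Preliminaries and Problem Definition

Here we recall the two clustering problems and what it means for them to be equivalent.

### 3.1 Consensus Clustering

An *instance* consists of a set $\mathcal X$ of $n$ objects, basic partitionings $\pi_1,\dots,\pi_r$ of $\mathcal X$, weights $w_i\ge0$ with sum 1, and an integer $K\ge2$. The partitioning $\pi_i$ has nonempty clusters $C^{(i)}_1,\dots,C^{(i)}_{K_i}$. A *candidate* is any labeling $\pi:\mathcal X\to\{1,\dots,K\}$, as in the universal set $F^*$ of [1]. Its clusters are denoted by $C_k$, and empty ones are ignored.

The *normalized contingency matrix* of $(\pi,\pi_i)$ has entries $p^{(i)}_{kj}=|C_k\cap C^{(i)}_j|/n$. Put

$$p_{k+}=|C_k|/n,\qquad P^{(i)}_k=\big(p^{(i)}_{k1},\dots,p^{(i)}_{kK_i}\big)/p_{k+}.$$

A *utility function* $U(\pi,\pi_i)$ is an arbitrary real function of this matrix, and thus applies to data sets of every size. Consensus clustering maximizes

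$$\Gamma(\pi)=\sum_{i=1}^r w_i\,U(\pi,\pi_i).$$

### 3.2 K-means Clustering

Encode each object $x$ by the vector $x^{(b)}$ with $r$ blocks, whose $i$th block is the unit vector in $\mathbb R^{K_i}$ indicating $\pi_i(x)$. By counting labels, the mean of these vectors over $C_k$ is

$$m_k=\big(P^{(1)}_k,\dots,P^{(r)}_k\big).\tag{1}$$

We call a function on a Euclidean space *smooth convex* if it is convex and differentiable. Such a function is automatically continuously differentiable [16, Corollary 25.5.1]. As in [1], strict convexity is not required. A smooth convex $\phi$ defines the distance

$$f(y,m)=\phi(y)-\phi(m)-(y-m)^T\nabla\phi(m),$$

and K-means minimizes $J_\phi(\pi)=\sum_k\sum_{x\in C_k}f(x^{(b)},m_k)$.

### 3.3 Problem Definition

**Definition 1 (KCC Utility Function [1]).** A smooth convex $\phi$ *fits* an instance if, in every nonempty set $F$ of candidates, the maximizers of $\Gamma$ are exactly the minimizers of $J_\phi$. We call $U$ a *KCC utility function* if every instance is fitted by some $\phi$.

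The problem is to determine all KCC utility functions.

## 4 The Characterization of KCC Utility Functions

In this section, we first show that a KCC utility function respects averages, and then recover the convex function.

### 4.1 From Rankings to Averages

**Lemma 1.** *A smooth convex $\phi$ fits an instance if and only if $\Gamma$ and $\Psi_\phi(\pi)=\sum_kp_{k+}\phi(m_k)$ rank the candidates alike, ties included.*

*Proof:* The gradient terms sum to zero in each cluster, so

$$J_\phi(\pi)=\sum_{x\in\mathcal X}\phi(x^{(b)})-n\Psi_\phi(\pi).$$

Hence minimizing $J_\phi$ means maximizing $\Psi_\phi$. Equal rankings give equal maximizers, and the converse follows by taking two-element sets $F$. □

**Definition 2 (Profile).** The *profile* of $\pi$ against $\pi_i$ is the probability distribution

$$\tau=\sum_k p_{k+}\,\delta_{P^{(i)}_k},$$

where $\delta_y$ is the unit mass at $y$. We write $\langle\tau,\mu\rangle=\sum_y\tau(y)\mu(y)$. The set of all profiles, on all data sets, against basic partitionings with cluster proportions $q$ is denoted by $T_q$.

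The atoms and masses of a profile are rational. When $r=1$, Eq. (1) gives $\Psi_\phi(\pi)=\langle\tau,\phi\rangle$.

**Lemma 2.** *Let $U$ be a KCC utility function.*

*(a) $U$ is a function $u(\tau)$ of the profile alone. For each finite subset of $T_q$, there is a smooth convex $\phi$ such that $u$ and $\langle\cdot,\phi\rangle$ rank that subset alike.*

*(b) If $\alpha,\beta\in T_q$, then $\gamma=(\alpha+\beta)/2$ belongs to $T_q$, and $u(\gamma)=(u(\alpha)+u(\beta))/2$.*

*Proof:* (a) Take finitely many pairs $(\pi,\sigma)$ in which the basic partitioning $\sigma$ has proportions $q$. Replicate their data sets to a common size, which changes no normalized contingency matrix. After renaming objects, all the $\sigma$ coincide. For large $K$, all the $\pi$ are then candidates in one instance with $r=1$. By Lemma 1, $U$ ranks them as $\langle\tau,\phi\rangle$ does for some $\phi$. In particular, equal profiles have equal utilities.

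(b) As in (a), realize $\alpha$ and $\beta$ by candidates $\pi$ and $\pi'$ against one $\sigma$ on one set $\mathcal X$. On $\mathcal X\times\mathcal X\times\{0,1\}$, take the basic partitionings

$$\sigma_1(x,x',s)=\sigma(x),\qquad \sigma_2(x,x',s)=\sigma(x'),$$

with equal weights and large $K$. Let $\phi$ fit this instance, and consider three candidates:

| Candidate | Label of $(x,x',s)$ | Profile against $\sigma_1$ | Profile against $\sigma_2$ |
|---|---|---|---|
| $\rho_0$ | $(\pi(x),\pi'(x'))$ | $\alpha$ | $\beta$ |
| $\rho_1$ | $(\pi'(x),\pi(x'))$ | $\beta$ | $\alpha$ |
| $\rho$ | $(s,\rho_s(x,x',s))$ | $\gamma$ | $\gamma$ |

The first two rows hold because a cluster $C\times C'\times\{0,1\}$ has relative size $|C||C'|/n^2$, and its two centroid blocks are the centroids of $C$ and $C'$. Each cluster of $\rho_s$ contributes one cluster to $\rho$, with half the size and the same centroid. This gives the third row, and also

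$$\Psi_\phi(\rho)=\tfrac12\big(\Psi_\phi(\rho_0)+\Psi_\phi(\rho_1)\big).\tag{2}$$

By the table, $\rho_0$ and $\rho_1$ tie under $\Gamma$, and hence under $\Psi_\phi$. By Eq. (2), $\rho$ ties with them under $\Psi_\phi$, and hence under $\Gamma$. Thus $u(\gamma)=\Gamma(\rho)=\Gamma(\rho_0)=(u(\alpha)+u(\beta))/2$. □

*Remark 1.* Part (b) takes the place of the functional equation in [1] and its solution. It requires no information on how $\phi$ depends on its blocks or on the weights.

### 4.2 From Averages to Convex Functions

Let $S\subset T_q$ be finite and nonempty. Call $v\in\mathbb R^S$ *representable* if some smooth convex $\mu$ satisfies $v_\tau=\langle\tau,\mu\rangle$ for all $\tau\in S$. Finitely many comparisons decide this property.

**Lemma 3.** *There is a finite set $Z\subset\mathbb Z^S$ of vectors with coordinate sum zero such that the representability of $v$ depends only on the signs ($+$, $0$ or $-$) of $z^Tv$, $z\in Z$.*

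*Proof:* Let $A$ be the set of all atoms of the profiles in $S$. We claim that $v$ is representable if and only if there are affine functions $\ell_y$, $y\in A$, such that, for all $\tau\in S$ and $y,y'\in A$,

$$v_\tau=\sum_{y\in A}\tau(y)\ell_y(y),\qquad\text{and}\qquad\big[\,\ell_y(y)>\ell_{y'}(y)\ \text{ or }\ \ell_y=\ell_{y'}\,\big].\tag{3}$$

Given $\mu$, let $\ell_y$ be its tangent at $y$. Then $\ell_y(y)=\mu(y)\ge\ell_{y'}(y)$. If equality holds, $\mu-\ell_{y'}$ attains its minimum $0$ at $y$, so $\ell_{y'}$ is the tangent there. Conversely, given Eq. (3), the convex function $\max_{y'}\ell_{y'}$ equals $\ell_y$ near each $y\in A$. Convolving it with an even $C^\infty$ probability density of sufficiently small support gives a smooth convex $\mu$ with the same values on $A$. This proves the claim.

Each choice of alternatives in Eq. (3) is a finite system of homogeneous linear equations and strict inequalities, with rational coefficients, in $v$ and the coefficients of the $\ell_y$. Eliminate the latter one at a time. If an unknown occurs in an equation, substitute for it. Otherwise, require each of its lower bounds to be less than each of its upper bounds. After clearing denominators, only sign conditions on finitely many integer linear forms in $v$ remain.

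Finally, adding a constant to all coordinates preserves representability. We may therefore fix $\tau_0\in S$ and replace each $v_\tau$ by $v_\tau-v_{\tau_0}$ in these forms, which makes their coefficient sums zero. □

We now obtain the main theorem of [1].

**Theorem 1.** *$U$ is a KCC utility function if and only if, for every instance, there are continuously differentiable convex functions $\mu_1,\dots,\mu_r$ such that*

$$U(\pi,\pi_i)=\sum_k p_{k+}\,\mu_i\big(P^{(i)}_k\big)\tag{4}$$

*for all $i$ and all candidates $\pi$. In that case, for any $a>0$ and $c_1,\dots,c_r\in\mathbb R$, the instance is fitted by*

$$\phi(y_1,\dots,y_r)=\sum_{i=1}^r w_i\,\nu_i(y_i),\qquad \nu_i=a\mu_i+c_i.\tag{5}$$

*Proof:* For sufficiency, Eqs. (1), (4) and (5) give $\Psi_\phi=a\Gamma+\sum_iw_ic_i$. So $\phi$ fits by Lemma 1.

For necessity, fix an instance and an index $i$. Let $S\subset T_q$ be the set of profiles of its candidates against $\pi_i$. Eq. (4) says that $v=(u(\tau))_{\tau\in S}$ is representable.

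Take $Z$ from Lemma 3, and a power of two $N$ with $N\ge\|z\|_1$ for all $z\in Z$. The positive and negative parts of each $z$ specify two equally long lists of profiles. Pad both to length $N$ with copies of one fixed profile in $S$, and let $\alpha_z$ and $\beta_z$ be their averages. Repeated use of Lemma 2(b) gives $\alpha_z,\beta_z\in T_q$ and

$$z^Tv=N\big(u(\alpha_z)-u(\beta_z)\big).$$

By Lemma 2(a), there is one smooth convex $\psi$ such that $u$ and $\langle\cdot,\psi\rangle$ rank all the $\alpha_z$ and $\beta_z$ alike. The representable vector $v'=(\langle\tau,\psi\rangle)_{\tau\in S}$ satisfies

$$z^Tv'=N\big(\langle\alpha_z,\psi\rangle-\langle\beta_z,\psi\rangle\big).$$

Hence $z^Tv$ and $z^Tv'$ have the same sign for every $z\in Z$, and $v$ is representable by Lemma 3. □

*Remark 2.* Necessity used only instances with one basic partitioning, or with two of equal weight. If these instances can be fitted, then so can all others.

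## 5 Uniqueness and Scope

The proof of Theorem 1 is complete. Here we address two questions about its statement.

### 5.1 Uniqueness of the Blockwise Form

A single instance involves only finitely many values of $\phi$, so it cannot in general force Eq. (5) as an identity of functions. That identity is forced when $\phi$ is held fixed while the contingency matrices vary, as it is in the derivation in [1].

Fix positive weights and cluster proportions $q=(q_1,\dots,q_r)$. Let $D$ be the product of the $r$ probability simplices, which contains all encoded objects and centroids.

**Proposition 1.** *Let $U$ be a KCC utility function, and let one $\phi$ fit every instance with these weights and proportions. Then there are smooth convex $\mu_i$ satisfying Eq. (4) in all these instances, such that Eq. (5) holds on $D$ for some $a>0$ and $c_i\in\mathbb R$.*

*Proof:* Let $T$ consist of the finitely supported distributions on $D$ with rational atoms, rational masses and mean $q$. Each equals $\sum_kp_{k+}\delta_{m_k}$ for some instance and candidate: give each atom its own cluster with the prescribed label proportions. For $\tau\in T$ with marginals $\tau_i$, put

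$$G(\tau)=\sum_iw_i\big(u(\tau_i)-u(\delta_{q_i})\big),\qquad H(\tau)=\langle\tau,\phi\rangle-\phi(q)\ge0.$$

By Lemma 2(b), replacing $\tau$ by $s\tau+(1-s)\delta_q$ multiplies both quantities by $s$, for dyadic $s\in[0,1]$.

Given $\tau,\tau'\in T$, take the disjoint union of equally large data sets realizing them. Both $(\tau+\delta_q)/2$ and $(\delta_q+\tau')/2$ arise on this union, so $G$ and $H$ rank $T$ alike by Lemma 1. Consequently, $sG(\tau)-tG(\tau')$ and $sH(\tau)-tH(\tau')$ have the same sign for all dyadic $s,t\in[0,1]$. Since $t/s$ can be any nonnegative rational, $H=aG$ for some $a>0$.

Define

$$\phi_i(y_i)=\phi(q_1,\dots,y_i,\dots,q_r)-\phi(q),\qquad \mu_i=\frac{\phi_i}{aw_i}+u(\delta_{q_i}).$$

Applying $H=aG$ with every block $j\ne i$ fixed at $q_j$ gives $u(\alpha)=\langle\alpha,\mu_i\rangle$ for all $\alpha\in T_{q_i}$. This is Eq. (4).

Now $h(y)=\phi(y)-\phi(q)-\sum_i\phi_i(y_i)$ satisfies $h(q)=0$, $\nabla h(q)=0$, and $\langle\tau,h\rangle=H(\tau)-aG(\tau)=0$ on $T$. For rational $y\in D$ and small rational $\varepsilon>0$, the distribution on $y$ and $q-\varepsilon(y-q)$ with masses in the ratio $\varepsilon:1$ belongs to $T$. Therefore

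$$h(y)=-h\big(q-\varepsilon(y-q)\big)/\varepsilon\longrightarrow0\qquad(\varepsilon\to0).$$

By continuity, $h=0$ on $D$. This is Eq. (5) with $c_i=\phi(q)-a\,u(\delta_{q_i})$. □

### 5.2 The Role of the Normalized Contingency Matrix

Definition 1, Lemma 1 and the proof of sufficiency apply to any function of two label vectors. Necessity does not extend that far.

**Proposition 2.** *Let $R(\pi)=\sum_k|C_k|^{-2}$. Put $V(\pi,\sigma)=R(\pi)^2$ if all clusters of $\sigma$ are singletons, and $V(\pi,\sigma)=0$ otherwise. With $V$ in place of $U$, every instance can be fitted, but Eq. (4) fails for $n=8$ and $K=4$.*

*Proof:* We have $\Gamma=WR^2$, where $W$ is the total weight of the basic partitionings into singletons. If $W=0$, then $\phi=0$ fits. Otherwise, choose one such $\pi_i$ and let $\phi(y)=\sum_jy_{ij}^4$. Then $\Psi_\phi=R/n$, so $\phi$ fits by Lemma 1.

Next, let $\sigma$ divide eight objects into singletons. Group the objects into two quadruples, and fix in each a cut of type $1+3$ and a cut of type $2+2$. For $s,t\in\{1,2\}$, let $\pi_{st}$ use the cut $s+(4-s)$ in the first quadruple and $t+(4-t)$ in the second. Together, $\pi_{11}$ and $\pi_{22}$ have the same clusters as $\pi_{12}$ and $\pi_{21}$. So Eq. (4) would make

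$$V(\pi_{11},\sigma)+V(\pi_{22},\sigma)-V(\pi_{12},\sigma)-V(\pi_{21},\sigma)$$

vanish. The two types of cut contribute $10/9$ and $1/2$ to $R$, so this expression equals $2(10/9-1/2)^2\ne0$. □

*Remark 3.* If $n$ is held fixed, $V$ is a function of the normalized contingency matrix. Thus it is also essential that Definition 1 ranges over data sets of different sizes.

## 6 Concluding Remarks

We proved the characterization of KCC utility functions by comparing two swapped partitionings with their mixture, and then applying a finite sign test. The argument needs no regularity of the utility and allows the distance to depend on the instance. It does use the convention that utilities are functions of normalized contingency matrices, which Proposition 2 shows cannot be dropped. A remaining question is how large the auxiliary data sets must be in order to force Eq. (4) on $n$ objects.
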